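# Restricted adversaries and sharp peak bounds for state constrained linear regulator problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear regulator problem with a ball constraint on the state can be represented as a game in which an adversary selects the state weight of a linear quadratic regulator (LQR). The effect of restricting this adversary is determined. A constant weight yields a trajectory whose peak is within a factor $O(n\log n)$ of the least peak achievable by any control, for every plant with $n$ states, every horizon, and every initial state. This order is sharp, and on the infinite horizon the worst case factor is $(2/\pi+o(1))\,n\log n$. A time-varying weight chosen without knowledge of the initial state comes arbitrarily close to the factor $\sqrt n$, and no linear controller improves on this order.

## 1. Introduction

The linear quadratic regulator minimizes an integral of squares, and one Riccati equation supplies its feedback for all initial states [1]. Its design does not directly address the largest value taken by the state. That value is what matters when the state must remain in a ball, and the optimal feedback for such a constrained problem is in general nonlinear.

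Dower, McEneaney and Cantoni [6] connect the two problems. They impose the constraint through a convex barrier and write the barrier as a supremum of quadratics. The result is a game in which an adversary chooses a scalar state weight, and the controller replies with the LQR for that weight. The adversary uses two freedoms. Its weight depends on the initial state, so a new two-point boundary value problem arises for each such state. Its weight also varies with time, so the feedback is not that of an ordinary LQR.

In this paper, the worth of each freedom is determined. The *loss* of a weight is the peak of the resulting trajectory divided by the least peak achievable from the same initial state. It is the factor by which the set of feasible initial states must be shrunk for the constraint to hold. Over all plants with $n$ states, the worst case loss of the best weight is as follows.

| | Weight varies with time | Weight is constant |
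|---|---|---|
| **Weight depends on the initial state** | $1$ | $\Theta(n\log n)$ |
| **One weight serves all initial states** | $\Theta(\sqrt n)$ | $\Theta(n\log n)$ |

The top left entry is essentially the mechanism of [6]. The main result is the right-hand column, together with its leading constant $2/\pi$ on the infinite horizon. It rests on a property of every time-invariant LQR with positive definite weights: the regulator minimizes the peak of its own weighted state and input up to a factor $O(n\log n)$. No eigenvalue, condition number, or controllability measure enters this bound.

Related work on peaks includes conditions for bounded peaking under cheap control [7], and designs that minimize an invariant ellipsoid bound [5, 14]. A dimension-only guarantee underlies the minimization of the closed loop Kreiss constant [2], since that constant is within a factor $en$ of the worst transient growth over the unit ball [18]. That guarantee compares one linear feedback with another. Here the comparison is with all controls, separately at each initial state. For persistent disturbances, nonlinear controllers are known to outperform linear ones [19].

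The closest analytic precedent is the comparison of peak and mean square gains of a time-invariant system of order $n$, which differ by at most $2n+1$ [4, 8]. The operator relevant here is an orthogonal projection, which is not time-invariant. For scalar signals, applying that comparison to its two all-pass factors gives $O(n^2)$. The sharp bound also requires Landau's device for partial sums of bounded power series [13]. A by-product is the asymptotic value of the largest $L_\infty$ norm of an $L_2$ projection onto $n$ exponentials. For such orthogonal systems see [3], and for the analogous spline problem see [17]. No earlier form of these $n\log n$ bounds is known to the author. The $\sqrt n$ bounds adapt more familiar ideas, from weighted least squares [15], optimal design [12], and projection constants [10, 11].

Section 2 poses the problem and states the result. Upper and lower bounds for constant weights are proved in Sections 3 and 4, and time-varying weights are treated in Section 5. An example and conclusions follow in Sections 6 and 7. One calculation is deferred to an appendix.

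Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the induced matrix norm, $\|\cdot\|_p$ the $L_p$ norm, and a prime denotes transposition. Also $r^+\doteq\max(r,0)$, and $\hat\mu(\omega)\doteq\int e^{-i\omega s}\,d\mu(s)$ is the Fourier transform. Functions on $(0,\infty)$ are extended by zero, and $S_\tau$ denotes delay by $\tau\ge0$. Landau's constants are
$$
G_N\doteq\sum_{j=0}^N\gamma_j^2,\qquad \gamma_j\doteq4^{-j}\binom{2j}{j}.
$$
As $\gamma_j^2\le1/(\pi j)$ for $j\geq 1$, they satisfy $G_N\le1+(1+\log N)/\pi$.

## 2. State constrained regulator problem and restricted adversaries

Fix $\kappa>0$ and a horizon $t\in(0,\infty]$. A *plant* is a pair $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, assumed stabilizable if $t=\infty$. Let $\mathcal T(x)$ be the set of pairs $(\xi,u)\in L_2((0,t);\mathbb R^{n+m})$ with
$$
\dot\xi_s=A\xi_s+Bu_s,\qquad \xi_0=x.
$$
It is a translate of the closed subspace $\mathcal T(0)$. The *least peak*
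$$
\nu(x)\doteq\inf\{\|\xi\|_\infty:(\xi,u)\in\mathcal T(x)\}
$$
is a norm on $\mathbb R^n$.

In [6], $t$ is finite and the running cost is $\frac12[K|\xi|^2+\Phi(|\xi|^2)+\kappa|u|^2]$. The barrier $\Phi$ equals a smooth convex function $\phi$ on $[0,b^2)$ and is infinite elsewhere, with $K+\phi'(0)\ge0$. The value function $\overline W_t$ therefore satisfies
$$
\{\nu<b\}\subset\operatorname{dom}\overline W_t\subset\{\nu\le b\}.
$$
An action $\alpha$ of the adversary replaces the state cost, up to a term independent of the control, by $\frac12q_s|\xi_s|^2$. Here $q_s=K+a^{-1}(\alpha_s)$, and $a$ is the convex dual of $\phi$. Continuous actions on $[0,t]$ correspond exactly to continuous functions $q\ge K+\phi'(0)$.

Accordingly, a *weight* is a bounded continuous function $q$ of time with $\inf q>0$. The controller's reply $(\xi^q(x),u^q(x))$ is the unique minimizer over $\mathcal T(x)$ of
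$$
\tfrac12\int_0^t q_s|\xi_s|^2+\kappa|u_s|^2\,ds. \tag{1}
$$
It is linear in $x$. For $x\ne0$, its loss is
$$
\ell(q,x)\doteq\|\xi^q(x)\|_\infty/\nu(x)\ \ge 1 .
$$
If $\sup_x\ell(q,x)<r$, then this one linear feedback respects the constraint from every state in $r^{-1}\operatorname{dom}\overline W_t$. Define
$$
\begin{aligned}
L_n^{x,s}&\doteq\sup_{A,B}\ \sup_x\ \inf_q\ \ell(q,x), &\qquad L_n^{x}&\doteq\sup_{A,B}\ \sup_x\ \inf_{q\text{ constant}}\ell(q,x),\\
L_n^{s}&\doteq\sup_{A,B}\ \inf_q\ \sup_x\ \ell(q,x), & L_n&\doteq\sup_{A,B}\ \inf_{q\text{ constant}}\ \sup_x\ \ell(q,x).
\end{aligned}
$$
The outer suprema range over plants with at most $n$ states and any number of inputs. Superscripts list the variables on which the weight may depend. Finally, put
$$
c_n\doteq\begin{cases} n\,(2G_n+3), & t=\infty,\\ 1+4n\,(2G_{2n}+3), & t<\infty.\end{cases} \tag{2}
$$

**Theorem 2.1.** *The following hold for every $t\in(0,\infty]$ and $n\ge3$, with $C_0$ an absolute constant:*

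*(i)* $\ \frac2\pi\,n\log n-C_0\,n\log\log n\ \le\ L_n^x\ \le\ L_n\ \le\ c_n$;

*(ii)* $\ \sqrt{2(n-2)/\pi}\ \le\ L_n^s\ \le\ \sqrt n$;

*(iii)* $\ L_n^{x,s}=1$.

*In particular, $L_n^x$ and $L_n$ are both $(2/\pi+o(1))\,n\log n$ if $t=\infty$. If $t<\infty$, both are at most $\frac8\pi n\log n+O(n)$.*

**Remark 2.2.** In each upper bound, $\inf q$ can be taken arbitrarily large. For finite $t$, the weights are thus admissible actions in the game of [6], whatever the barrier.

The nonnegative quadratic terminal cost $\Psi$ of [6] can also be restored. By orthogonality, adding it to (1) changes the minimizer by a pair $(\eta,w)\in\mathcal T(0)$ with $\int q|\eta|^2+\kappa|w|^2\le2\Psi(\xi^q_t)$. Hence
$$
\|\eta\|_\infty^2\le2\|\eta\|_2\|A\eta+Bw\|_2\to0
$$
as $\inf q\to\infty$ with $\xi_t^q$ bounded. The lower bounds use only linearity in $x$, or stationarity under variations that vanish near $t$. They persist for any terminal cost $\frac12\xi_t'P_t\xi_t$ with $P_t\ge0$.

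## 3. Upper bounds for constant weights

With a constant weight, the optimal pair is an orthogonal projection of any competing pair. The $L_\infty$ norm of this projection is bounded in two steps. Its response to a sinusoid is $O(\log n)$, and passing from sinusoids to all bounded signals costs a factor $O(n)$.

### 3.1. Measures of finite order

A finite $\mathbb C^l$-valued measure on $\mathbb R$ has *order $N$* on an open interval if it has a density there of the form $h(s)=Ce^{Fs}v$, with $F\in\mathbb C^{N\times N}$ and $N\geq 1$. Translation, reflection, and multiplication by $e^{i\omega s}$ preserve both the order and $\|\hat\mu\|_\infty$. The first estimate below is a local form of the inequality in [4, 8].

**Lemma 3.1.** *Suppose $\|\hat\mu\|_\infty\le1$, and $\mu$ has order $N$ on $(0,T)$, $T\le\infty$, with density $h$. Then $\int_0^T|h|\le2N$, and $|h(s)|\le N/s$ for all finite $s\in(0,T/2]$.*

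*Proof.* Fix such an $s$, and define $\Gamma:L_2((0,s);\mathbb C)\to L_2((0,s);\mathbb C^l)$ by
$$
(\Gamma\varphi)(\tau)\doteq\int_0^sh(\tau+\sigma)\,\varphi(\sigma)\,d\sigma .
$$
This is the restriction to $(0,s)$ of the convolution of $\mu$ with the reflection of $\varphi$. Plancherel's theorem gives $\|\Gamma\|\le1$. The kernel separates as $Ce^{F\tau}e^{F\sigma}v$, so $\Gamma$ has rank at most $N$.

Hence $|\operatorname{tr}R\Gamma|\le N$ for every contraction $R$ acting in the opposite direction. For the two choices below, the trace is the integral of a separable kernel along its diagonal.

First take $(R\psi)(\tau)=\theta(\tau)^*\psi(\tau)$, where $\theta(\tau)$ is a unit vector with $\theta(\tau)^*h(2\tau)=|h(2\tau)|$. This gives $\int_0^s|h(2\tau)|\,d\tau\le N$, and letting $s\uparrow T/2$ proves the first claim. Next take $(R\psi)(\tau)=\theta^*\psi(s-\tau)$, where $\theta$ is a unit vector with $\theta^*h(s)=|h(s)|$. This gives $s|h(s)|\le N$. ∎

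The next proof transfers Landau's argument [13] to continuous time. The order takes the place of the number of terms in a partial sum.

**Lemma 3.2.** *Suppose in addition that $\mu$ is supported in the closure of $(0,T)$. Then, for $0<s<T$,*
$$
|\mu([0,s])|\le\begin{cases}G_N+\frac12,& s\le T/2,\\[2pt] G_N+\frac32,& s>T/2.\end{cases}
$$

*Proof.* Let $s\le T/2$, and put
$$
\delta\doteq\frac{s}{N+1},\qquad \varphi\doteq\delta^{-1/2}\sum_{j=0}^N\gamma_j\mathbf 1_{[j\delta,(j+1)\delta)},\qquad\psi\doteq\varphi*\varphi .
$$
The $\gamma_j$ are the Taylor coefficients of $(1-z)^{-1/2}$, so $\sum_{i+j=k}\gamma_i\gamma_j=1$. Thus $\psi(r)=0$ for $r\le0$, and $\psi(r)=\min(r/\delta,1)$ on $[0,s]$. Fourier inversion gives
$$
\Big|\int\psi(s-\sigma)\,d\mu(\sigma)\Big|\le\frac1{2\pi}\int|\hat\varphi|^2\,|\hat\mu|\,d\omega\le\|\varphi\|_2^2=G_N .
$$
By Lemma 3.1, $|h|\le N/(s-\delta)=1/\delta$ on $[s-\delta,s]$. The integral on the left therefore differs from $\mu([0,s])$ by at most $\frac12$.

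If $s>T/2$, the reflection $\sigma\mapsto T-\sigma$ gives $|\mu([s,T])|\le G_N+\frac12$. There is no atom at $s$, and $|\mu([0,T])|=|\hat\mu(0)|\le1$. ∎

Let $\mathcal H\doteq L_2((0,\infty);\mathbb C^l)$. The first half of the next proof is the standard argument behind Beurling's theorem; see [9].

**Lemma 3.3.** *Let $\mathcal M\subset\mathcal H$ be a closed subspace invariant under every $S_\tau$. Let $f(s)=e^{-\lambda s}\theta$, where $|\theta|=1$, $\lambda=\epsilon+i\omega$ and $\epsilon>0$, and let $g$ be the orthogonal projection of $f$ onto $\mathcal M$. Suppose that the distribution $\mu\doteq\dot g+\lambda g$ on $\mathbb R$ is a finite measure, supported in the closure of $(0,T)$ and of order $N$ on $(0,T)$. Then, for $0<s<T$,*
$$
|g(s)|\le(1+\epsilon s)\,(G_N+\tfrac32).
$$
*If $T=\infty$, then $\frac32$ can be replaced by $\frac12$.*

*Proof.* As $f-g\perp S_\tau g$ for $\tau\ge0$,
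$$
\langle g,S_\tau g\rangle=\langle f,S_\tau g\rangle=e^{-\lambda\tau}\langle f,g\rangle=e^{-\lambda\tau}\|g\|_2^2 .
$$
Also $\langle f,S_\tau f\rangle=e^{-\lambda\tau}\|f\|_2^2$. The autocorrelations of $f$ and $g$ are thus proportional, and so
$$
|\hat g|=\frac{\|g\|_2}{\|f\|_2}\,|\hat f|\le|\hat f|\quad\text{a.e.}
$$
Since $\dot f+\lambda f=\theta\delta_0$, it follows that $\|\hat\mu\|_\infty\le1$.

Lemma 3.2 now bounds $M(r)\doteq\int_{[0,r]}e^{i\omega\sigma}d\mu(\sigma)$. The claim follows from
$$
g(s)=\int_{[0,s]}e^{-\lambda(s-\sigma)}d\mu(\sigma)=e^{-i\omega s}\Big(M(s)-\epsilon\int_0^se^{-\epsilon(s-r)}M(r)\,dr\Big).\qquad∎
$$

### 3.2. Projection bounds and the peak of the regulator

**Lemma 3.4.** *Let $F\in\mathbb R^{n\times n}$ be Hurwitz and let $(C,F)$ be a real observable pair. The orthogonal projection $\Pi$ of $\mathcal H$ onto $\mathcal K\doteq\{s\mapsto Ce^{Fs}v: v\in\mathbb C^n\}$ satisfies, for all real $y\in\mathcal H$,*
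$$
\|\Pi y\|_\infty\le n(2G_n+3)\,\|y\|_\infty .
$$

*Proof.* The kernel of $\Pi$ is $k(s,\sigma)=Ce^{Fs}P^{-1}e^{F'\sigma}C'$, where $P$ is the observability Gramian. As $\mathcal K$ is invariant under $S_\tau^*$, the subspace $\mathcal M\doteq\mathcal K^\perp$ is invariant under $S_\tau$.

For $f$ as in Lemma 3.3, $g=f-\Pi f$. Hence $\dot g+\lambda g$ consists of an atom at $0$ and a density in $\mathcal K$. That lemma gives
$$
|(\Pi f)(s)|\le1+(1+\epsilon s)(G_n+\tfrac12).
$$
Letting $\epsilon\downarrow0$ yields
$$
\Big\|\int_0^\infty k(s,\sigma)e^{-i\omega\sigma}d\sigma\Big\|\le G_n+\tfrac32\qquad\text{for all }s>0,\ \omega\in\mathbb R .
$$
For a real unit vector $\theta$, the function $\sigma\mapsto k(s,\sigma)'\theta$ has order $n$ on $(0,\infty)$, and its transform obeys the same bound. By Lemma 3.1, its $L_1$ norm is at most $2n(G_n+\frac32)$. This bounds $\theta'(\Pi y)(s)$ as required. ∎

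**Lemma 3.5.** *Let $t<\infty$. The orthogonal projection $\Pi$ of $L_2((0,t);\mathbb R^{n+m})$ onto $\mathcal T(0)^\perp$ satisfies*
$$
\|\Pi y\|_\infty\le[1+4n(2G_{2n}+3)]\,\|y\|_\infty .
$$

*Proof.* Take $l=n+m$. Let $\mathcal M\subset\mathcal H$ consist of the functions whose restriction to $(0,t)$ lies in the complexification of $\mathcal T(0)$. It is closed, and it is invariant under $S_\tau$ because the plant is time-invariant.

The projection $g$ of $f=(f^1,f^2)$ onto $\mathcal M$ equals $f$ on $(t,\infty)$. On $(0,t)$ it equals $(\eta,\,f^2-B'\rho)$, where
$$
\dot\eta=A\eta-BB'\rho+Bf^2,\qquad \dot\rho=-\eta-A'\rho+f^1,\qquad \eta_0=0,\quad\rho_t=0. \tag{3}
$$
Indeed, this pair is a trajectory from $0$, and for $(\xi,u)\in\mathcal T(0)$,
$$
\int_0^t(f^1-\eta)'\xi+\rho'Bu\,ds=\int_0^t\frac d{ds}(\rho'\xi)\,ds=0.
$$
For $f=0$ this forces $\eta=0$, and then $\rho=0$. So (3) is uniquely solvable for every $f$.

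Let $H$ be the $2n\times2n$ coefficient matrix of (3). The Green's function has the form $e^{Hs}(\mathbf 1_{\sigma<s}I-Z)e^{-H\sigma}$ for a constant matrix $Z$. With $D\doteq\operatorname{diag}(0,I_m)$, it follows that
$$
g(s)=Df(s)+\int_0^tk(s,\sigma)f(\sigma)\,d\sigma,\qquad 0<s<t,
$$
where $k(s,\cdot)'\theta$ has order $2n$ on each of $(0,s)$ and $(s,t)$, for every $\theta$.

Now take $f$ as in Lemma 3.3. Then $(\frac d{ds}+\lambda)(\eta,\rho)$ solves the unforced differential equation in (3). Hence $\dot g+\lambda g$ has order $2n$ on $(0,t)$, may have atoms at $0$ and $t$, and vanishes elsewhere.

Apply Lemma 3.3 and let $\epsilon\downarrow0$. For each real unit vector $\theta$, the transform of the measure $D\theta\,\delta_s+k(s,\sigma)'\theta\,d\sigma$ is then bounded by $G_{2n}+\frac32$. Lemma 3.1, applied on each of the two intervals, gives
$$
\|k(s,\cdot)'\theta\|_1\le8n\,(G_{2n}+\tfrac32).
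$$
The claim follows, as $(\Pi y)(s)=(I-D)y(s)-\int_0^tk(s,\sigma)y(\sigma)\,d\sigma$. ∎

**Theorem 3.6.** *For every plant, constant $q>0$, initial state $x$, and $(\xi,u)\in\mathcal T(x)$, the signals $y\doteq(\sqrt q\,\xi,\sqrt\kappa\,u)$ and $y^q\doteq(\sqrt q\,\xi^q(x),\sqrt\kappa\,u^q(x))$ satisfy*
$$
\|y^q\|_\infty\le c_n\|y\|_\infty. \tag{4}
$$
*Moreover, $\limsup_{q\to\infty}\sup_x\ell(q,x)\le c_n$. In particular, $L_n\le c_n$.*

*Proof.* Rescaling the state and input reduces (4) to the case $q=\kappa=1$. Then $y-y^q\in\mathcal T(0)$, and every optimal pair is orthogonal to $\mathcal T(0)$.

For $t<\infty$, this says that $y^q=\Pi y$ in Lemma 3.5. For $t=\infty$, let $P$ be the stabilizing solution of the algebraic Riccati equation. The optimal pairs span the space $\mathcal K$ of Lemma 3.4, with $F=A-BB'P$ and $Cx=(x,-B'Px)$. Again $y^q=\Pi y$, which proves (4).

Next define
$$
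\nu_q(x)\doteq\inf_{\mathcal T(x)}\big\|(\xi,\sqrt{\kappa/q}\,u)\big\|_\infty,
$$
so that $\|\xi^q(x)\|_\infty\le c_n\nu_q(x)$. Given $(\xi,u)\in\mathcal T(x)$, write $u=F_0\xi+w$, where $A+BF_0$ is Hurwitz if $t=\infty$, and $F_0=0$ otherwise. Approximating $w$ in $L_2$ by bounded functions produces bounded controls whose trajectories converge uniformly to $\xi$.

Thus the norms $\nu_q$ decrease pointwise to $\nu$ as $q\to\infty$. By Dini's theorem, the convergence is uniform on the unit sphere. ∎

A linear change of state and input coordinates extends (4) to all constant positive definite matrix weights. The same factor also applies to integrated barrier costs.

**Corollary 3.7.** *Let $\Upsilon:[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous with $\Upsilon(0)=0$, for example $\Upsilon(r)=Kr^2+\Phi(r^2)-\phi(0)$. In the setting of Theorem 3.6,*
$$
\int_0^t\Upsilon(|y^q_s|/c_n)\,ds\le\int_0^t\Upsilon(|y_s|)\,ds .
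$$

*Proof.* The operator $\Pi/c_n$ is a contraction for the $L_\infty$ norm and, being self-adjoint, for the $L_1$ norm. Given $\tau>0$, split $y$ into a part bounded by $\tau$ and a part of modulus $(|y|-\tau)^+$. This proves the claim for $\Upsilon(r)=(r-\tau)^+$. A general $\Upsilon$ is an increasing limit of nonnegative combinations of these functions. ∎

## 4. Lower bounds for constant weights

Two effects are combined. A small group of oscillatory modes forms an all-pass filter whose step response reaches about $\frac1\pi\log n$. Each remaining mode is placed on its own slow time scale, and adds twice that amount to the norm of the projection.

### 4.1. Projections onto exponential sums

Let $p$ be a real monic Hurwitz polynomial of degree $d\ge0$. Let $\mathcal K_p\subset L_2((0,\infty);\mathbb R)$ consist of the functions with Laplace transform $r/p$, where $\deg r<d$. Write $k_p$ for the kernel of the orthogonal projection onto $\mathcal K_p$. Define
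$$
\Theta_p(z)\doteq(-1)^d\,\frac{p(-z)}{p(z)},\qquad \Lambda_d\doteq\sup_{\deg p=d}\ \sup_{s>0}\|k_p(s,\cdot)\|_1 .
$$
Let $g_p$ be the step response of $\Theta_p$, that is, the function with Laplace transform $\Theta_p(z)/z$.

**Lemma 4.1.** *There is an absolute constant $C_1$ such that, for all large $N$, some $p$ of degree $2N$ satisfies $\|g_p\|_\infty>\frac1\pi\log N-C_1\log\log N$.*

*Proof.* See Appendix A. ∎

**Lemma 4.2.** *Fix $p$ and $s>0$, and put $p_\lambda(z)\doteq(z+\lambda)p(z)$. As $\lambda\downarrow0$,*
$$
g_{p_\lambda}(s)\to g_p(s),\qquad \liminf\|k_{p_\lambda}(s,\cdot)\|_1\ge\|k_p(s,\cdot)\|_1+2|g_p(s)| .
$$

*Proof.* Let $\psi\in\mathcal K_{p_\lambda}$ have Laplace transform $\Theta_p(z)/(z+\lambda)$. Up to scale, this is the next Takenaka–Malmquist basis function. Comparing transforms gives
$$
\psi=g_p-\lambda e^{-\lambda\,\cdot}*g_p,\qquad g_{p_\lambda}=2\psi-g_p .
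$$
Hence $\|\psi\|_\infty\le2\|g_p\|_\infty$ and $\psi(s)\to g_p(s)$, which proves the first claim.

As $|\Theta_p|=1$ on the imaginary axis, $\|\psi\|_2^2=1/(2\lambda)$. The inner product of $\psi$ with an element of $\mathcal K_p$ is a multiple of
$$
\int_{i\mathbb R}\frac{r(-z)}{(z+\lambda)\,p(z)}\,dz .
$$
This vanishes, since the integrand is analytic and $O(|z|^{-2})$ in the right half-plane. Consequently
$$
k_{p_\lambda}(s,\cdot)=k_p(s,\cdot)+2\psi(s)\,\lambda\psi .
$$
Now $\|\lambda\psi\|_1\ge|\Theta_p(0)|=1$, while $\lambda\psi\to0$ uniformly. Split the $L_1$ norm at a time $T$, let $\lambda\downarrow0$, and then let $T\to\infty$. This gives the second claim. ∎

**Theorem 4.3.** *As $d\to\infty$,*
$$
\tfrac2\pi\,d\log d-O(d\log\log d)\le\Lambda_d\le d\,(2G_d+3).
$$

*Proof.* The upper bound is Lemma 3.4. For the lower bound, put
$$
N\doteq\lfloor d/\log d\rfloor,\qquad \bar g\doteq\tfrac1\pi\log N-C_1\log\log N .
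$$
By Lemma 4.1, choose $p$ of degree $2N$ and $s>0$ with $|g_p(s)|>\bar g$. Apply Lemma 4.2 successively $d-2N$ times, each time with $\lambda$ sufficiently small. Each step preserves $|g_p(s)|>\bar g$ and raises $\|k_p(s,\cdot)\|_1$ by at least $2\bar g$. Thus $\Lambda_d\ge2(d-2N)\bar g$. ∎

### 4.2. Realization by a single input plant

Let the entries of $E_s\in\mathbb R^d$ form a basis of $\mathcal K_p$, with $d\geq 1$. Then $E_s=e^{-Fs}E_0$, where $-F$ is Hurwitz and $(F,E_0)$ is controllable. For $\epsilon>0$, consider the controllable plant with state $(v,\zeta)\in\mathbb R^{1+d}$ given by
$$
\epsilon\,\dot v=u-v,\qquad \dot\zeta=F\zeta+\epsilon E_0\,v. \tag{5}
$$
Its horizon is taken to be $\infty$ if $t=\infty$, and $1/\epsilon$ otherwise. In the latter case, multiplying both plant matrices by $1/(\epsilon t)$ restores the horizon $t$ without changing any loss.

From the initial state $x_\epsilon(c)\doteq(0,-\epsilon c)$, with $c\in\mathbb R^d$,
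$$
\zeta_s=\epsilon\,e^{Fs}\Big(\int_0^sE_\sigma v_\sigma\,d\sigma-c\Big). \tag{6}
$$
Write $\mathcal D$ for the smooth real functions with compact support in $(0,\infty)$.

**Lemma 4.4.** *The following hold along any sequence $\epsilon\downarrow0$.*

*(i) If $w\in\mathcal D$ and $c=\int Ew$, then $\limsup\nu(x_\epsilon(c))\le\|w\|_\infty$.*

*(ii) Let $(v^\epsilon,\zeta^\epsilon)$ be trajectories from $x_\epsilon(c)$ with peak at most $R$. Every weak-star cluster point $v$ of $v^\epsilon\mathbf 1_{(0,1/\epsilon)}$ in $L_\infty(0,\infty)$ satisfies $\|v\|_\infty\le R$ and $\int Ev=c$.*

*(iii) If each of these trajectories is optimal for some constant weight $q_\epsilon$, then also $v\in\mathcal K_p$.*

*Proof.* (i) The control $u=w+\epsilon\dot w$ gives $v=w$. By (6), $\zeta=\epsilon\eta$, where $\eta$ is independent of $\epsilon$ and vanishes beyond the support of $w$.

(ii) By (6) at $s=1/\epsilon$,
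$$
\Big|\int_0^{1/\epsilon}Ev^\epsilon-c\Big|\le\frac R\epsilon\,\|e^{-F/\epsilon}\|\to0 .
$$
The claim follows, since $E$ is integrable.

(iii) Let $w\in\mathcal D$ satisfy $\int Ew=0$. The pair constructed in (i) then lies in $\mathcal T(0)$. For small $\epsilon$, stationarity of (1) in this direction and an integration by parts give
$$
q_\epsilon\int\big(v^\epsilon w+\epsilon\,\eta'\zeta^\epsilon\big)+\kappa\int v^\epsilon\,(w-\epsilon^2\ddot w)=0 .
$$
Dividing by $q_\epsilon+\kappa$ shows that, whatever the weights,
$$
\Big|\int v^\epsilon w\Big|\le R\,\big(\epsilon\|\eta\|_1+\epsilon^2\|\ddot w\|_1\big).
$$
So $w\mapsto\int vw$ vanishes on the common kernel in $\mathcal D$ of the $d$ functionals defined by $E$. It is therefore a linear combination of them. ∎

**Theorem 4.5.** *For every horizon and every $d\ge1$, $L^x_{d+1}\ge\Lambda_d$.*

*Proof.* Let $R>r>L^x_{d+1}$. Fix $p$ of degree $d$, and $w\in\mathcal D$ with $\|w\|_\infty\le1$ and $c\doteq\int Ew\ne0$. For each $\epsilon$, some constant weight has loss below $r$ at $x_\epsilon(c)$. By Lemma 4.4(i), the resulting peak is at most $R$ for small $\epsilon$.

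Parts (ii) and (iii), with weak-star compactness, give $v\in\mathcal K_p$ such that $\|v\|_\infty\le R$ and $\int Ev=\int Ew$. Thus $v$ is the orthogonal projection of $w$ onto $\mathcal K_p$, and
$$
\Big|\int_0^\infty k_p(s,\sigma)w(\sigma)\,d\sigma\Big|\le R\qquad\text{for all }s>0 .
$$
This also holds when $c=0$. Taking suprema over $w$, $s$ and $p$ gives $\Lambda_d\le R$. ∎

Since $L_n^x\le L_n$ by definition, Theorems 3.6, 4.3 and 4.5 prove Theorem 2.1(i).

## 5. Time-varying weights

### 5.1. One weight for all initial states

The first lemma is a penalty version of the construction in [6]. It proves Theorem 2.1(iii).

**Lemma 5.1.** *Given a plant, $r>\nu(x)$ and $\bar q>0$, there is a weight $q\ge\bar q$ with $\|\xi^q(x)\|_\infty\le r$.*

*Proof.* Choose a pair in $\mathcal T(x)$ with peak $r_0<r$. For $M>0$, minimize over $\mathcal T(x)$ the functional
$$
\int_0^t\bar q\,|\xi|^2+\kappa|u|^2+\tfrac M2\big[(|\xi|^2-r_0^2)^+\big]^2\,ds .
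$$
It is convex and coercive. It is also differentiable, because the dynamics make $(\xi,u)\mapsto\xi$ continuous into $L_2\cap L_\infty$.

Its minimizer satisfies the stationarity condition of (1) for the weight $q\doteq\bar q+M(|\xi|^2-r_0^2)^+$. Hence $\xi=\xi^q(x)$.

The chosen pair bounds the minimum independently of $M$. Thus $\|\dot\xi\|_2$ stays bounded, so the minimizers are uniformly equicontinuous, while $\int[(|\xi|^2-r_0^2)^+]^2=O(1/M)$. Together these exclude $|\xi_s|>r$ for large $M$. ∎

**Theorem 5.2.** *Given a plant with $n$ states, $r>1$ and $\bar q>0$, there is a weight $q\ge\bar q$ with $\sup_x\ell(q,x)\le r\sqrt n$.*

*Proof.* John's theorem [10], applied to the unit ball of $\nu$, provides points $x_1,\dots,x_J$ with $\nu(x_j)=1$ and numbers $w_j>0$ with sum $1$. These are such that $\Sigma\doteq\sum_jw_jx_jx_j'$ is invertible and $x'\Sigma^{-1}x\le n\,\nu(x)^2$ for all $x$. Setting $\theta_j\doteq\sqrt{w_j}\,x_j'\Sigma^{-1}x$ gives
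$$
x=\sum_j\theta_j\sqrt{w_j}\,x_j,\qquad|\theta|\le\sqrt n\,\nu(x). \tag{7}
$$

Consider $J$ uncoupled copies of the plant, started from $(\sqrt{w_j}\,x_j)_j$. The least peak of this larger plant is at most $1$, and its LQR decouples for any scalar weight. Lemma 5.1 therefore provides $q\ge\bar q$ with
$$
\sum_jw_j|\xi^q_s(x_j)|^2\le r^2\qquad\text{for all }s .
$$
Linearity, (7) and the Cauchy–Schwarz inequality give $|\xi^q_s(x)|\le r\sqrt n\,\nu(x)$. ∎

### 5.2. A lower bound for all linear controllers

A *linear rule* is any linear map $x\mapsto(\xi(x),u(x))\in\mathcal T(x)$. This covers static, dynamic and time-varying linear feedback.

**Theorem 5.3.** *Let $n\geq 3$. Suppose that every single input plant with at most $n$ states has a linear rule with $\|\xi(x)\|_\infty\le r\,\nu(x)$ for all $x$. Then $r\ge\sqrt{2(n-2)/\pi}$.*

*Proof.* Put $N\doteq\lfloor(n-1)/2\rfloor$. Choose rationally independent $\omega_1,\dots,\omega_N>0$, and for $\delta>0$ let
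$$
E_s\doteq\delta e^{-\delta s}(\cos\omega_js,\ \sin\omega_js)_{j\le N}\in\mathbb R^{2N},\qquad \varrho_\delta\doteq\min_{|\theta|=1}\int_0^\infty|\theta'E_s|\,ds .
$$
The convex set $\{\int Ew:w\in\mathcal D,\ \|w\|_\infty\le1\}$ has support function $\theta\mapsto\int|\theta'E|$. It therefore contains every $c$ with $|c|<\varrho_\delta$.

Apply the assumed rules to the plants (5). The first state component from $x_\epsilon(c)$ has the form $c'f^\epsilon$, with $f^\epsilon$ taking values in $\mathbb R^{2N}$. By Lemma 4.4(i), $f^\epsilon\mathbf 1_{(0,1/\epsilon)}$ is bounded as $\epsilon\downarrow0$.

By part (ii), a weak-star cluster point $f$ satisfies $\int Ef'=I$, and $\|c'f\|_\infty\le r$ whenever $|c|<\varrho_\delta$. Hence $|f|\le r/\varrho_\delta$ a.e., and taking the trace gives
$$
2N=\int f'E\le\frac r{\varrho_\delta}\int|E|=\frac{r\sqrt N}{\varrho_\delta}. \tag{8}
$$

Identify $\theta$ with a unit vector $z\in\mathbb C^N$, and let $Z_1,\dots,Z_N$ be independent and uniform on the unit circle. By the Kronecker–Weyl theorem and rotation invariance, as $\delta\downarrow0$,
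$$
\int|\theta'E|\to\mathbb E\Big|\operatorname{Re}\sum_jz_jZ_j\Big|=\frac2\pi\,\mathbb E\Big|\sum_jz_jZ_j\Big| .
$$
The convergence is uniform in $\theta$, as these functions are $\sqrt N$-Lipschitz. Sawa's inequality [16] states that $\mathbb E|\sum_jz_jZ_j|\ge\frac{\sqrt\pi}2|z|$. Hence $\liminf\varrho_\delta\ge\pi^{-1/2}$, and (8) yields
$$
r\ge2\sqrt{N/\pi}\ge\sqrt{2(n-2)/\pi}.\qquad∎
$$

Every weight defines a linear rule, so Theorems 5.2 and 5.3 prove Theorem 2.1(ii).

## 6. Illustrative example

**Case I:** *One unstable mode.* With $p(z)=z+1$ and $E_s=e^{-s}$, the plant (5) is
$$
\epsilon\,\dot v=u-v,\qquad\dot\zeta=\zeta+\epsilon v,\qquad x=(0,-\epsilon).
$$
In the limit $\epsilon\downarrow0$, keeping the state bounded requires $\int e^{-s}v_s\,ds=1$. This can be met with a peak arbitrarily close to $1$. Under any choice of constant weights, however, the only possible bounded limit is $v_s=2e^{-s}$, by Lemma 4.4. Consequently
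$$
L_2^s\le\sqrt2<2\le L_2^x .
$$
With two states, the freedom to vary the weight in time is already worth more, in the worst case, than knowledge of the initial state.

**Case II:** *Separated real modes.* Starting Lemma 4.2 from $p=1$, for which $g_p\equiv1$, gives $\Lambda_d\ge2d$. Hence $L_n^x\ge2(n-1)$ for every $n\geq 2$. Here each unstable real mode contributes $2$ to the loss. The oscillatory modes of Lemma 4.1 raise this contribution to about $\frac2\pi\log n$.

## 7. Conclusions

Fixing the adversary's weight in time costs a factor of exact order $n\log n$ in the peak, whether or not the weight is tuned to the initial state. Withholding only the initial state costs a factor of exact order $\sqrt n$, which is also the cost of requiring a linear controller. The leading constant is $2/\pi$ for constant weights on the infinite horizon. It remains undetermined between $2/\pi$ and $8/\pi$ on finite horizons, and between $\sqrt{2/\pi}$ and $1$ in the $\sqrt n$ bound.

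## Appendix A. Proof of Lemma 4.1

All implied constants are absolute, and $N$ is large. Put $\beta\doteq\log N$ and
$$
p(z)\doteq\prod_{j=1}^N\big((z+\beta)^2+(j-\tfrac14)^2\big).
$$
For $\omega>0$, $\Theta_p(i\omega)=e^{-i\vartheta(\omega)}$, where $\vartheta(\omega)=\sum_{j=1}^Nf(j-\frac14)$ and
$$
f(r)\doteq2\arctan\frac{r+\omega}\beta-2\arctan\frac{r-\omega}\beta=\int_{-\omega}^\omega\frac{2\beta\,d\sigma}{\beta^2+(r+\sigma)^2}.
$$
The function $f$ is even, positive, and decreasing on $r\ge0$, with $\int_0^\infty f=2\pi\omega$. Hence $0\le\vartheta(\omega)\le\frac43\cdot2\pi\omega$, and so
$$
|2\pi\omega-\vartheta(\omega)|\le2\pi\omega. \tag{9}
$$

Also $\|df/dr\|_\infty\le2/\beta$ and $\|d^2f/dr^2\|_1\le8/\beta$. The midpoint rule on the cells $[j-\frac34,j+\frac14]$ therefore gives
$$
\vartheta(\omega)=\int_{1/4}^{N+1/4}f+O(1/\beta).
$$
For $\omega\le N/2$, the omitted parts of $\int_0^\infty f$ are
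$$
\int_0^{1/4}f=\arctan\frac\omega\beta+O\Big(\frac1\beta\Big),\qquad\int_{N+1/4}^\infty f\le\frac{16\,\beta\,\omega}N .
$$
Therefore
$$
2\pi\omega-\vartheta(\omega)=\frac\pi2+O\Big(\frac1\beta+\frac\beta\omega+\frac{\beta\omega}N\Big),\qquad0<\omega\le N/2. \tag{10}
$$
Over a wide band, the filter thus acts as a delay of $2\pi$ combined with a quarter turn of phase.

Put $\Omega\doteq N/\beta$, and let $\varphi$ be the Fejér kernel with $\hat\varphi(\omega)=(1-|\omega|/\Omega)^+$. It is an even probability density. As $\Theta_p(0)=1$, the function $g_p-\mathbf 1_{(0,\infty)}$ is integrable, with Fourier transform $(\Theta_p(i\omega)-1)/(i\omega)$. Convolving this function and the unit step separately with $\varphi$ gives
$$
\|g_p\|_\infty\ge(g_p*\varphi)(2\pi)=\frac12+\frac1\pi\int_0^\Omega\Big(1-\frac\omega\Omega\Big)\frac{\sin(2\pi\omega-\vartheta(\omega))}\omega\,d\omega .
$$
By (9), the integral over $(0,\beta)$ is $O(\log\beta)$. By (10), the integral over $(\beta,\Omega)$ is
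$$
\log\frac\Omega\beta+O\Big(\frac{\log\Omega}\beta+1+\frac{\beta\,\Omega}N\Big)=\log N-2\log\beta+O(1).
$$
Hence $\|g_p\|_\infty\ge\frac1\pi\log N-O(\log\log N)$. ∎
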